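\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{inftheorem}{Informal Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\err}{\operatorname{err}}

\title{Provable Limits of Representation Learning for\\ Imitation from Observations Alone}
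\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good representation should let an agent imitate a new expert from few demonstrations. When the expert's actions are hidden, the guarantee of Arora, Du, Kakade, Luo and Saunshi (2020) delivers this only in part. It needs a simulator that resets to the expert's states, and each new task still takes order $\log|\cG|/\epsilon^2$ demonstrations, where $\cG$ is a class of discriminators. We show that either requirement can be removed, but not both. Without resets, a learner with polynomially many episodes needs $\Omega(\log|\cG|/\epsilon)$ demonstrations, even if it is given the true representation, has two candidate policies per level, and has no Bellman error. A new algorithm attains this dependence. More generally, with about $K^{H/k}$ episodes ($K$ actions, horizon $H$) and $n$ demonstrations, the optimal error is
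\[
\frac1{\sqrt n}+\frac{\min\{\bar D,\,3^k\sqrt{\bar D}\}}{n},\qquad \bar D=\min\{n,\log|\cG|\},
\]
up to factors polynomial in $H$ and in the logarithm of the number of policies. With resets, we learn a representation from a number of demonstrations per task that does not depend on $\cG$ at all.
\end{abstract}

\section{Introduction}

Someone who already knows what to look for can pick up a new skill by watching it a few times and then practicing alone. Representation learning aims to give an agent the same ability. Earlier tasks supply the features, so a new expert only has to reveal a small task-specific part of its policy. If the expert's actions are recorded, this works for the same reason as in supervised learning. Does it work if the agent can only watch?

\citet{arora2020} gave a guarantee for this observation-alone setting. Their learner fits a representation from a class $\Phi$ on many tasks, and then fits a head from a class $\cF$ on a new task. The fit is judged by a class $\cG$ of discriminators, which must be nearly closed under Bellman backups. The number of demonstrations for the new task does not depend on $\Phi$, but it grows like $\log|\cG|/\epsilon^2$. As they point out, the gain is therefore confined to problems where $\cG$ is much simpler than $\Phi$. This is restrictive, because the discriminators also have to read raw states. Their learner further needs to reset the environment to states seen in the demonstrations.

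Both requirements look like artifacts. The single-task algorithm of \citet{sun2019} uses no resets. And with known dynamics, a Scheff\'e tournament picks a policy from a number of demonstrations that depends only on the number of policies. One would expect that practice can stand in for known dynamics, so that $\log|\cG|$ is paid in the learner's own episodes. We show that it cannot, and we determine what can be achieved.

\begin{itemize}
\item We prove that without resets to the expert's states, $\Omega(\log|\cG|/\epsilon)$ demonstrations are necessary for every learner with a polynomial budget of episodes. This holds when the representation and the cost are known, the expert is deterministic and optimal, and there is no Bellman error. In the construction, an error too small to detect is tripled each time the learner passes through a stretch of the horizon that it cannot search exhaustively.
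\item We give a matching algorithm. With polynomially many episodes it uses order $\log|\cF|/\epsilon^2+\log|\cG|/\epsilon$ demonstrations, which takes the discriminators out of the $1/\epsilon^2$ term. With about $K^{H/k}$ episodes it uses order $9^k\log|\cF|/\epsilon^2$ demonstrations for any $\cG$, and the base $9$ is optimal. Polynomial factors in $H$ are omitted here.
\item We show that in the reset model of \citet{arora2020}, order $\log|\cF|/\epsilon^2$ demonstrations per task and $\log|\Phi|/\epsilon$ tasks suffice. Only the number of simulator calls depends on $\cG$.
\end{itemize}

The main contribution is the first two items. To our knowledge, the first is the only lower bound showing that discriminator complexity must be paid in demonstrations when the policy class is small and contains the expert.

\paragraph{Organization:} Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:over} summarizes the trade-off. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds without resets, and Section~\ref{sec:reset} treats resets. Section~\ref{sec:con} concludes. Complete proofs are in the appendix.

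\section{Related Work}\label{sec:rel}

When actions are observed, behavior cloning needs a number of demonstrations governed by the policy class alone \citep{foster2024}. The bounds for moment matching instead involve a class of rewards or values \citep{abbeel2004,syed2007}. \citet{viano2026} show that a small value class does not free an offline learner from paying for the policy class. Our lower bound concerns the opposite direction, with hidden actions.

For observations alone, the closest results are those of \citet{sun2019} and \citet{arora2020}. Both use order $\log|\cG|/\epsilon^2$ demonstrations. \citet{sun2019} also show that unrestricted discriminators fail to generalize, using an example in which no two samples overlap. That example does not separate demonstrations from episodes, since enough episodes resolve it. \citet{kidambi2021} and \citet{li2025} study imitation with a class of transition models, which we do not assume. \citet{swamy2023} use resets to expert states to save interaction, while here they save demonstrations.

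Comparing candidates through one witness function per pair goes back to \citet{yatracos1985}; see \citet{devroye2001}. It loses a factor of $3$, which \citet{bousquet2019} show is optimal for proper selection. The method has been applied to imitation when each policy's occupancy measure is available \citep{agarwal2019,espinosa2025}. One stage of our lower bound has the geometry of the factor-$3$ examples. The new point is to make the factor compound inside a Bellman-complete MDP, against learners that may output any policy.

We borrow two more tools. Hiding a combination lock behind a large random decoder is a standard device \citep{sekhari2021,li2026}. Our algorithm uses a doubly robust estimator \citep{robins1994,jiang2016}. There is no density ratio to estimate in our setting, and we control the bias by steering the learner's own state distribution.

\section{Preliminaries}\label{sec:pre}

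\paragraph{Markov decision processes:} A task has disjoint state sets $\cS_0,\dots,\cS_H$, an action set $\cA$ of size $K\ge2$, an initial distribution, a transition function $P$, and a terminal cost $c:\cS_H\to[-1,1]$. A policy $\bpi=(\pi_0,\dots,\pi_{H-1})$ induces state distributions $\nu_h^{\bpi}$. Those of the expert $\bpi^*$ are $\nu^*_h$. We write $\nu g=\E_{s\sim\nu}g(s)$, so the expected cost is $J(\bpi)=\nu_H^{\bpi}c$. The Bellman operator of a decision rule $\pi$ is
\[
(\Gamma^\pi g)(s)=\E_{a\sim\pi(s),\,s'\sim P_{s,a}}\,g(s').
\]
Throughout, $C$ denotes an absolute constant that may change from line to line.

\paragraph{Discriminators:} The learner is given a finite class $\cG=\bigcup_h\cG_h$, where $\cG_h$ consists of functions $\cS_h\to[-1,1]$ and $c\in\cG_H$. For a class $\cH$, let $\|\nu-\nu'\|_\cH=\max_{g\in\cH}|\nu g-\nu'g|$. A maximizer is called a \emph{witness} for $(\nu,\nu')$ in $\cH$. Our upper bounds control
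\[
\err(\bpi)=\|\nu_H^{\bpi}-\nu^*_H\|_{\cG_H}\ \ge\ J(\bpi)-J(\bpi^*),
\]
and our main lower bound holds for the smaller quantity on the right. Terminal costs are the convention of \citet{sun2019}.

\paragraph{Representation learning:} Tasks are drawn independently from a distribution $\eta$. As in \citet{arora2020}, they may differ in their transitions. A representation $\phi\in\Phi$ and a head $f\in\cF$ define the decision rule $f\circ\phi$, and $\Pi^\phi=\{f\circ\phi:f\in\cF\}$. We take $\Phi$ and $\cF$ finite.

\begin{assumption}[Policy realizability]\label{ass:real}
There are $\phi_0^*,\dots,\phi^*_{H-1}\in\Phi$ with $\pi^*_h\in\Pi^{\phi_h^*}$ in every task.
\end{assumption}
\begin{assumption}[Bellman completeness]\label{ass:comp}
In every task, for all $h<H$ and $g\in\cG_{h+1}$, the function $\Gamma^{\pi_h^*}g$ agrees with a member of $\cG_h$ on all reachable states.
\end{assumption}
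Since $c\in\cG_H$, the second assumption puts the expert's value functions in $\cG$.

\paragraph{Access to a task:} A \emph{demonstration} is an independent sample $(s_0,\dots,s_H)$ of the expert's states. An \emph{episode} is a trajectory whose actions the learner chooses. A learner \emph{with resets} may also sample from $P_{s,a}$ at any demonstrated state $s$. We write $n$ for the number of demonstrations of a task and $m$ for the number of episodes.

\section{The Trade-off between Demonstrations and Episodes}\label{sec:over}

The most that representation learning can deliver is $\phi^*$ itself. We therefore ask what a learner without resets can do once it knows $\phi^*$.

\begin{inftheorem}\label{thm:informal}
Under Assumptions~\ref{ass:real} and~\ref{ass:comp}, with $n$ demonstrations and about $K^{H/k}$ episodes, the best worst-case value of $\err$ is
\[
\frac1{\sqrt n}+\frac{\min\{\bar D,\,3^k\sqrt{\bar D}\}}{n},\qquad \bar D=\min\{n,\log|\cG|\},
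\]
up to factors polynomial in $H$ and $\log|\cF|$.
\end{inftheorem}

Here ``about'' hides a polynomial factor in the number of episodes, which we discuss after Theorem~\ref{thm:upper}. Table~\ref{tab} lists the main consequences.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
& Access & Sufficient & Necessary\\
\midrule
\citet{arora2020} & resets & $(K^2\log|\cG|+R^2K^3)/\epsilon^2$ &\\
\citet{sun2019} & polynomial $m$ & $K\log(|\cF||\cG|)/\epsilon^2$ &\\
\midrule
This paper & polynomial $m$ & $\log|\cF|/\epsilon^2+\log|\cG|/\epsilon$ & $1/\epsilon^2+\log|\cG|/\epsilon$\\
This paper & $m\approx K^{H/k}$, large $\cG$ & $9^k\log|\cF|/\epsilon^2$ & $9^k/\epsilon^2$\\
This paper & resets & $\log|\cF|/\epsilon^2$ & $1/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Demonstrations of a new task for error $\epsilon$, omitting polynomial factors in $H$. The first row is for softmax heads on features of norm at most $R$.}\label{tab}
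\end{table}

The rate comes from three facts. A budget of about $K^{H/k}$ episodes lets the learner cut the horizon into $k$ blocks and evaluate every candidate within one block.
\begin{enumerate}
\item Testing candidates on all discriminators carries the earlier error forward unchanged, but needs $\log|\cG|$ demonstrations.
\item Testing them only on pairwise witnesses needs few demonstrations, but triples the earlier error.
\item The only earlier error that biases the choice in a block lies on differences of discriminators that are small on the expert's states. These have low variance, so their means can be estimated faster than $1/\sqrt n$.
\end{enumerate}
The lower bound shows that no learner does essentially better than the best of these two tests.

\section{Lower Bound without Resets}\label{sec:lower}

We allow the learner more than the upper bound will use. It knows $\eta$, the representation and the cost. It may see any number of other tasks, which are then independent of the new one. It may start an episode from any state that it has itself visited, and it may output a randomized, history-dependent policy.

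\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,c_0>0$ such that the following holds. Let $K,k\ge2$ and $L,n\ge1$ be integers, let $H=kL$ and $D\ge C_0(L\log K+k)$, and put $\bar D=\min\{n,D\}$. There are a class $\cG$ with $\log|\cG|\le D$, a cost $c\in\cG_H$ and a task distribution $\eta$ with these properties.
\begin{enumerate}
\item The representation is constant, and $\cF$ consists of the $K$ heads that play a fixed action. Every expert is realizable, deterministic and optimal.
\item Assumption~\ref{ass:comp} holds, and it remains true with any of the $K$ heads in place of $\pi^*_h$.
\item Every learner with $n$ demonstrations and $1\le m\le K^L/(20k)$ episodes of a task drawn from $\eta$ outputs, with probability at least $1/2$, a policy satisfying
\[
J(\hat\bpi)-J(\bpi^*)\ \ge\ c_0\,\frac{\min\{\bar D,\ 3^k\sqrt{\bar D/L}\}}{n}.
\]
\end{enumerate}
\end{theorem}

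A short horizon already makes the first term of the minimum the smaller one.

\begin{corollary}\label{cor:lower}
Let $m\ge1$, $D\ge C\log(2m)$ and $\epsilon<c_0$. There is a problem with $K=|\cF|=2$, $\log|\cG|\le D$ and $H=O(\log D\cdot\log(mD))$, having properties 1 and 2, on which a learner with $m$ episodes needs $n\ge c_0D/\epsilon$ demonstrations to be $\epsilon$-optimal with probability greater than $1/2$.
\end{corollary}
\begin{proof}
Take $k=\lceil\log_3D\rceil$, $L=\lceil\log_2(20km)\rceil$, and the largest integer $n<c_0D/\epsilon$. For large $C$ the hypothesis on $D$ holds and $L\le D$. Then $3^k\ge\sqrt{L\bar D}$, so the bound equals $c_0\min\{1,D/n\}>\epsilon$.
\end{proof}

\paragraph{Discussion:} The heads here are the arg-max linear heads of \citet{arora2020} on a one-dimensional constant feature. Their Bellman error and that of \citet{sun2019} both vanish. One demonstration with actions would solve each task.

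It is useful to compare with learning from scratch. Forward moment matching over $\cF\circ\Phi$ \citep{sun2019} uses demonstrations only to estimate the numbers $\nu_h^*g$. Under our assumptions, its discrepancy grows by at most twice the estimation error at each level. So $O(H^2\log|\cG|/\epsilon^2)$ demonstrations suffice with no representation, and $\log|\Phi|$ is paid only in episodes. When $m$ is polynomial in $D$, the horizon in Corollary~\ref{cor:lower} is $O(\log^2D)$. At constant accuracy, a perfect representation therefore improves on this guarantee by at most a polylogarithmic factor in the worst case.

\subsection{Proof sketch}

The expert plays a secret action sequence, cut into $k$ blocks of length $L$. The learner has too few episodes to guess any block. Suppose that at the start of some block, a feature $F$ equals $W$ on the expert's states and $0$ on every state the learner can find. For each action sequence $v$ in this block, consider two features $U_{v,-}$ and $U_{v,+}$. They equal $2W\mp F$, respectively, if $v$ is played, and $F$ otherwise.
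\begin{center}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Learner}&\multicolumn{2}{c}{Expert}\\
& plays $v$ & does not & plays $v$ & does not\\
\midrule
$U_{v,-}$ & $2W$ & $0$ & $W$ & $W$\\
$U_{v,+}$ & $2W$ & $0$ & $3W$ & $W$\\
\bottomrule
\end{tabular}
\end{center}
The two features are identical in the learner's episodes, and $U_{v,-}$ says nothing about the expert's actions. We hide $U_{v,+}$ among $e^{\Omega(\bar D)}$ noisy copies of $U_{v,-}$, so that the demonstrations do not locate it. At the end of the block, $U_{v,+}$ for the expert's $v$ becomes the new $F$. The gap is now $3W$. All updates are affine in single features, which gives Bellman completeness.

The first two blocks start the process. The first switches on the noise for the expert only. The second creates a gap of order $1/\sqrt{L\bar D}$ beneath that noise. The details are in Appendix~\ref{app:lower}.

\section{Matching Upper Bound without Resets}\label{sec:upper}

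Fix a block length $1\le L\le H$ and a confidence $\delta\in(0,1/2)$, and put
\[
k=\lceil H/L\rceil,\quad \ell=L\log|\cF|+\log(2k/\delta),\quad D=\log(2k|\cG|/\delta),\quad \bar D=\min\{n,D\}.
\]
In this section and Appendix~\ref{app:upper}, a subscript $r\in\{0,\dots,k\}$ refers to level $\min\{rL,H\}$, and block $r$ leads from $r-1$ to $r$. A \emph{candidate} $\pi$ for a block assigns a rule in $\Pi^{\phi_h^*}$ to each of its levels. Its multi-step Bellman operator is $\Gamma^\pi$, and that of the expert is $\Gamma^*$. Split the demonstrations into batch $0$, of size $\lfloor n/2\rfloor$, and batches $1,\dots,k$, each of size $n'=\lfloor n/(2k)\rfloor$.

\paragraph{Choice of low-variance discriminators:} For $g\in\cG_r$, let $\tilde g\in\cG_{r-1}$ minimize the sum of $(\tilde g(s_{r-1})-g(s_r))^2$ over batch $0$. Let $\|\cdot\|_0$ be the empirical $L_2$ norm on batch $0$. With $\lambda=2\min\{1,\sqrt{C_1D/n}\}$, define
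\[
\cH_r=\{g-g':\ g,g'\in\cG_r,\ \|g-g'\|_0\le2(k-r+1)\lambda\}.
\]
The constants $C_1$ here and $C_2$ below are absolute and sufficiently large.

\paragraph{Learning a block from samples:} Suppose blocks $1,\dots,r-1$ have been learned and produce the distribution $\hat\nu_{r-1}$. Let $q_\pi g=\hat\nu_{r-1}\Gamma^\pi g$. Let $\bar\nu^-$ and $\bar\nu^+$ be the empirical distributions of batch $r$ at the start and end of block $r$. Put $\alpha=1/n$.
\begin{enumerate}
\item \emph{Explore.} Run $O(K^Ln^2(\ell+D))$ episodes that follow the learned blocks and then act uniformly. Let $\hat p$ be their empirical distribution at the start of block $r$. Let $\hat q_\pi g$ be their average of $g(s_r)\prod_hK\pi_h(a_h\mid s_h)$, with the product over the levels of the block.
\item \emph{Screen.} Keep the candidates $\pi$ with $\|\hat q_\pi-\bar\nu^+\|_{\cU_r}\le b_{r-1}+\alpha+\tau$, for the parameters given below.
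\item \emph{Select.} Let $\cT_r$ contain one witness in $\cG_r$ for each pair $(\hat q_\pi,\hat q_{\pi'})$. Choose a kept candidate minimizing $\max_{g\in\cT_r}|\hat q_\pi g-y(g)|$, where
\[
y(g)=\hat p\tilde g+\bar\nu^+g-\bar\nu^-\tilde g .
\]
If no candidate was kept, choose any.
\end{enumerate}

\paragraph{Two ways to screen:} In both, $b_0=0$.
\begin{itemize}
\item The \emph{full screen} uses $\cU_r=\cH_r$, with $\tau=C_2(k\lambda\sqrt{D/n'}+D/n')$ and $b_r=b_{r-1}+4\alpha+2\tau$.
\item The \emph{pairwise screen} lets $\cU_r$ contain one witness in $\cH_r$ for each pair $(\hat q_\pi,\hat q_{\pi'})$, with $\tau=C_2(k\lambda\sqrt{\ell/n'}+\ell/n')$ and $b_r=3b_{r-1}+4\alpha+2\tau$.
\end{itemize}
We use the pairwise screen in all blocks if $9^k\ell<\bar D$, and the full screen otherwise.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:real} and~\ref{ass:comp} hold and $\phi^*$ is known. The algorithm uses $O(kK^Ln^2(\ell+D))$ episodes and no resets. With probability at least $1-\delta$,
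\[
\err(\hat\bpi)\le Ck^{3/2}\sqrt{\frac\ell n}+Ck^{7/2}\,\frac{\min\{\bar D,\ 3^k\sqrt{\ell\bar D}\}}{n}.
\]
\end{theorem}

Taking $L=1$ gives a polynomial number of episodes.

\begin{corollary}\label{cor:upper}
In the setting of Theorem~\ref{thm:upper}, error $\epsilon$ is achieved with probability $1-\delta$ from
\[
n=O\left(\frac{H^3\log(H|\cF|/\delta)}{\epsilon^2}+\frac{H^{7/2}\log(H|\cG|/\delta)}{\epsilon}\right)
\]
demonstrations and $O(HKn^2\log(H|\cF||\cG|/\delta))$ episodes.
\end{corollary}

\paragraph{Discussion:} Under the same assumptions, the guarantee of \citet{sun2019} asks for order $H^4K\log(H|\cF||\cG|/\delta)/\epsilon^2$ demonstrations. Corollary~\ref{cor:upper} lowers the cost of the discriminators by a factor $1/\epsilon$, and Corollary~\ref{cor:lower} shows that the rest is unavoidable. Their algorithm is oracle-efficient, whereas ours enumerates the classes and uses more episodes.

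For a given $L$, the episode budgets in Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a polynomial factor. For long blocks this does not matter. Let $j=\lceil\log_K(Ck^2n^2(\ell+D))\rceil$ and suppose $L\ge(k+1)j$. With block length $L-j$, the algorithm stays within $K^L/(20k)$ episodes and has at most $k+1$ blocks, so the two theorems match at the same budget. For example, take $K=|\cF|=2$, $L=k^3$ and $\log|\cG|\le10^k$, with $k$ large. A small constant error then takes $9^k$ demonstrations, up to factors polynomial in $k$.

\section{Representation Learning with Resets}\label{sec:reset}

We now return to the model of \citet{arora2020}, where the representation is unknown and resets are available. Each level $h$ is treated separately.

\paragraph{Choice of loss:} At every demonstrated transition $(s,s')$ from level $h$, sample each action $B=\lceil n\log(2K|\cG|)\rceil$ times from $s$. Let $\hat\Gamma^\pi g(s)$ be the resulting plug-in estimate of $\Gamma^\pi g(s)$. For two rules $\pi,\pi'$, let $\psi\in\pm\cG_{h+1}$ maximize $\hat\Gamma^\pi\psi(s)-\hat\Gamma^{\pi'}\psi(s)$, with ties broken in a fixed order. This witness is chosen separately at each state and does not use $s'$. For a third rule $\rho$, set
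\[
Z(\rho;\pi,\pi')=\hat\Gamma^\rho\psi(s)-\psi(s').
\]
Given $T$ tasks and a set $\cP$ of $T$-tuples of rules, let $\bar Z(\rho;\pi,\pi')$ be the average of $Z$ over all $nT$ transitions, using the $i$th components on task $i$. Define
\begin{equation}\label{eq:est}
\hat\rho\in\arg\min_{\rho\in\cP}\ \max_{\pi,\pi'\in\cP}|\bar Z(\rho;\pi,\pi')| .
\end{equation}

\paragraph{Learning and evaluating $\hat\phi_h$:} On the source tasks, apply \eqref{eq:est} to the set of all tuples $(f_1\circ\phi,\dots,f_T\circ\phi)$, and let $\hat\phi_h$ be the representation used by $\hat\rho$. On the new task, apply \eqref{eq:est} with $T=1$ and $\cP=\Pi^{\hat\phi_h}$ to get $\hat\pi_h$.

We state the guarantee with the Bellman error of \citet{arora2020},
\[
\epsilon_{be}^{\bpi}=\max_h\max_{g\in\cG_{h+1}}\min_{g'\in\cG_h}\tfrac12(\nu_h^{\bpi}+\nu_h^*)\,|g'-\Gamma^{\pi_h}g| .
\]

\begin{theorem}\label{thm:reset}
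Suppose Assumption~\ref{ass:real} holds up to an error $\gamma$: each $\pi^*_h$ is within $\ell_1$ distance $\gamma$ of a rule in $\Pi^{\phi^*_h}$, uniformly over states. In expectation over all tasks and samples,
\[
\E\,\err(\hat\bpi)\le CH\left(\gamma+\sqrt{\frac{\log(2|\cF|)}{n}}+\frac{\log|\Phi|}{T}\right)+2H\,\E\,\epsilon_{be}^{\hat\bpi}.
\]
\end{theorem}

\paragraph{Discussion:} The number of demonstrations no longer depends on $\cG$, and the number of tasks scales as $1/\epsilon$ in place of $K^2/\epsilon^2$. The price is $KB$ simulator calls per demonstrated state, where \citet{arora2020} make one. Their softmax heads on $d$ features of norm $R$ have a $\gamma$-net with $\log|\cF|\le Kd\log(1+4R/\gamma)$. So our head term depends on $d$, while theirs does not. They also use per-step costs, so the powers of $H$ are not directly comparable.

Theorem~\ref{thm:reset} applies to the problem of Corollary~\ref{cor:lower} with no Bellman error. For constant $\epsilon$ and $m$ polynomial in $D$, resets to the expert's states reduce the number of demonstrations from $\Omega(D)$ to $O(\log^4D)$.

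\section{Conclusion}\label{sec:con}

When actions are hidden, what a representation is worth depends on the learner's access to the environment. With resets to demonstrated states, only the head has to be learned from the expert. Without them, and with polynomially many episodes, the discriminators cost $\log|\cG|/\epsilon$ demonstrations. Larger budgets reduce this cost at the rate in Informal Theorem~\ref{thm:informal}.

We have not optimized the polynomial factors in $H$, and we do not know whether Corollary~\ref{cor:upper} can be made oracle-efficient. Theorem~\ref{thm:upper} takes the representation as given. Learning it without resets at the same rate remains open.

\begin{thebibliography}{99}
\small
\bibitem[Abbeel and Ng(2004)]{abbeel2004} P.~Abbeel and A.~Ng. Apprenticeship learning via inverse reinforcement learning. \emph{ICML}, 2004.
\bibitem[Agarwal et~al.(2019)]{agarwal2019} A.~Agarwal, N.~Jiang, S.~Kakade and W.~Sun. \emph{Reinforcement Learning: Theory and Algorithms}. Monograph draft, 2019 and later versions.
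\bibitem[Arora et~al.(2020)]{arora2020} S.~Arora, S.~Du, S.~Kakade, Y.~Luo and N.~Saunshi. Provable representation learning for imitation learning via bi-level optimization. \emph{ICML}, 2020.
\bibitem[Bousquet et~al.(2019)]{bousquet2019} O.~Bousquet, D.~Kane and S.~Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.
\bibitem[Devroye and Lugosi(2001)]{devroye2001} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[Espinosa-Dice et~al.(2025)]{espinosa2025} N.~Espinosa-Dice, S.~Choudhury, W.~Sun and G.~Swamy. Efficient imitation under misspecification. arXiv:2503.13162, 2025.
\bibitem[Foster et~al.(2024)]{foster2024} D.~Foster, A.~Block and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Jiang and Li(2016)]{jiang2016} N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for reinforcement learning. \emph{ICML}, 2016.
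\bibitem[Kidambi et~al.(2021)]{kidambi2021} R.~Kidambi, J.~Chang and W.~Sun. MobILE: Model-based imitation learning from observation alone. \emph{NeurIPS}, 2021.
\bibitem[Li(2026)]{li2026} G.~Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
\bibitem[Li et~al.(2025)]{li2025} S.~Li, D.~Zhou and W.~Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487, 2025.
\bibitem[Robins et~al.(1994)]{robins1994} J.~Robins, A.~Rotnitzky and L.~Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 89, 1994.
\bibitem[Sekhari et~al.(2021)]{sekhari2021} A.~Sekhari, C.~Dann, M.~Mohri, Y.~Mansour and K.~Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. \emph{NeurIPS}, 2021.
\bibitem[Sun et~al.(2019)]{sun2019} W.~Sun, A.~Vemula, B.~Boots and J.~A.~Bagnell. Provably efficient imitation learning from observation alone. \emph{ICML}, 2019.
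\bibitem[Swamy et~al.(2023)]{swamy2023} G.~Swamy et al. Inverse reinforcement learning without reinforcement learning. \emph{ICML}, 2023.
\bibitem[Syed and Schapire(2007)]{syed2007} U.~Syed and R.~Schapire. A game-theoretic approach to apprenticeship learning. \emph{NeurIPS}, 2007.
\bibitem[Viano et~al.(2026)]{viano2026} L.~Viano, A.~Moulin, A.~Huang, V.~Cevher, P.~Amortila and D.~Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
\bibitem[Yatracos(1985)]{yatracos1985} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 1985.
\end{thebibliography}

\appendix

\section{Proofs for the Lower Bound}\label{app:lower}

\subsection{Construction}

\paragraph{Parameters:} Set
\[
p=\frac{\bar D}{100n},\qquad n_0=\lceil\bar D/5\rceil\le\bar D,\qquad \omega=\min\Big\{\frac{3^{2-k}}4,\ \frac1{80\sqrt{L\bar D}}\Big\},
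\]
\[
M=(20kK^L2^{n_0})^2,\qquad N=20(H+1)(n+K^L)^2K^H .
\]
Let $W_0=W_1=0$ and $W_r=3^{r-2}\omega$ for $2\le r\le k$, so $W_k\le1/4$. Let $w_r=W_{r+1}-W_r$. Then $w_0=0$, $w_1=\omega$, and $w_r=2W_r$ for $2\le r<k$.

\paragraph{Histories:} Number the blocks $0,\dots,k-1$. Write a level as $h=rL+t$ with $0\le t<L$. A \emph{history} at that level is an action sequence $z=(y_0,\dots,y_{r-1},u)$, with $y_j\in\cA^L$ and $u\in\cA^t$. Given a secret $\theta=(\theta_0,\dots,\theta_{k-1})\in(\cA^L)^k$, define
\[
F(z)=\sum_{j<r}w_j\,\ind\{y_j=\theta_j\},\qquad
U_{v,\sigma}(z)=\begin{cases}w_r+\sigma F(z)&\text{if }u=v,\\ F(z)&\text{otherwise.}\end{cases}
\]
The second function is defined for $h<H$, $v\in\cA^t$ and $\sigma\in\{-,+\}$. Since $0\le F(z)\le W_r$, all these values lie in $[0,W_k]$.

\paragraph{States:} Each level has one \emph{idle} state. Every other state is \emph{active} and consists of a label in $[N]$ and a vector $x$ with entries in $[-3/4,3/4]$. The vector has a coordinate $x_\circ$. For $h<H$ it also has coordinates $x_{v,\sigma,i}$, where $v\in\cA^t$, $\sigma\in\{-,+\}$ and $i\in[M]$.

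\paragraph{Tasks:} The distribution $\eta$ draws the following independently and uniformly:
\begin{itemize}
\item the secret $\theta$;
\item a position $I_{h,v,\sigma}\in[M]$ for every $(h,v,\sigma)$;
\item for every $h$, a partition of $[N]$ into $K^h$ equal cells, indexed by the histories of level $h$.
\end{itemize}
A history $z$ \emph{emits} an active state as follows, with fresh randomness each time. The label is uniform on the cell of $z$. We set $x_\circ=F(z)$. The \emph{planted} coordinates, those with $i=I_{h,v,\sigma}$, are $x_{v,\sigma,i}=U_{v,\sigma}(z)$. The other coordinates are \emph{decoys}.
\begin{itemize}
\item If $r=0$ or $y_0\ne\theta_0$, every decoy $x_{v,\sigma,i}$ equals $U_{v,-}(z)$.
\item Otherwise, draw independent signs $\xi_v\in\{\pm1\}$ with means $4U_{v,-}(z)$. Given the signs, the decoys are independent, and $x_{v,\sigma,i}$ takes the values
\[
W_r,\qquad W_{r+1},\qquad \tfrac12(\xi_v-W_r-W_{r+1})
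\]
with probabilities $1/4$, $1/4$ and $1/2$. Its conditional mean is $\xi_v/4$.
\end{itemize}
In both cases the decoy $x_{v,\sigma,i}$ has mean $U_{v,-}(z)$.

With probability $p$ the initial state is emitted by the empty history, and otherwise it is idle. Idle states lead to idle states. From an active state whose label lies in the cell of $z$, action $a$ leads to a state emitted by $za$. The expert plays $\theta$.

\paragraph{Discriminators and cost:} All discriminators vanish on idle states. On active states, $\cG_H=\{\pm x_\circ\}$, and for $h<H$,
\[
\cG_h=\{\,b\pm x_j:\ j\text{ a coordinate},\ b\in\omega\mathbb Z,\ |b|\le W_k-W_{r+1}\}.
\]
These functions are bounded by $1$ and do not depend on the task. The cost is $c=-x_\circ$. The expert attains the largest possible final value $F=W_k$, so it is optimal. This gives property 1.

There are at most $3^{k-1}$ offsets $b$, so $|\cG|\le2(H+1)3^{k-1}(1+2K^LM)$. Hence
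\[
\log|\cG|\le2n_0\log2+C(L\log K+k)\le D
\]
when $C_0$ is large enough.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two lemmas, which are proved below. The first is property 2.

\begin{lemma}\label{lem:closed}
In every task, for all $h<H$, $a\in\cA$ and $g\in\cG_{h+1}$, the function $\Gamma^ag$ agrees with a member of $\cG_h$ on all reachable states.
\end{lemma}

We may assume that every episode is continued to level $H$. After the learner stops, run one more episode of $\hat\bpi$, conditioned to start in an active state. An active episode \emph{hits} if its final history has $y_r=\theta_r$ for some $r$. For an episode started at a previously visited state, the history includes the actions that led to that state.

\begin{lemma}\label{lem:hit}
The probability that any of the $m+1$ episodes hits is at most $3/10$.
\end{lemma}

Let $X\in[0,W_k]$ be the expected final value of $F$ in the extra episode, given the task and $\hat\bpi$. Then $J(\hat\bpi)-J(\bpi^*)=p(W_k-X)$. An episode that does not hit ends with $F=0$, so $\E X\le0.3W_k$. By Markov's inequality, $X\le0.6W_k$ with probability at least $1/2$. On that event,
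\[
J(\hat\bpi)-J(\bpi^*)\ge0.4\,pW_k=\frac{\bar D}{250n}\min\Big\{\frac14,\ \frac{3^k}{720\sqrt{L\bar D}}\Big\}.
\]
This is property 3. \qed

\subsection{Proofs of Lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:closed}]
On the idle state all functions involved vanish. Let $s$ be a reachable active state with history $z$, and let $g=b\pm x_j$. By the emission rule, $\Gamma^ag(s)=b\pm Y(za)$, where $Y$ is $F$ or one of the $U_{v,\sigma}$, and $Y$ does not depend on $s$. Moreover, $F(z)$ and all the $U_{v,\sigma}(z)$ are coordinates of $s$, at positions that do not depend on $s$. So it suffices to express $Y(za)$ through one of them, with an admissible offset.

Suppose $t<L-1$. Then $F(za)=F(z)$. For $v\in\cA^t$ and $a'\in\cA$,
\[
U_{va',\sigma}(za)=\begin{cases}U_{v,\sigma}(z)&\text{if }a'=a,\\ F(z)&\text{otherwise.}\end{cases}
\]
The offset is unchanged, and both levels admit the same offsets.

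Suppose $t=L-1$, and write $\theta_r=v^*a^*$ with $a^*\in\cA$. Then $F(za)=U_{v^*,+}(z)$ if $a=a^*$, and $F(za)=F(z)$ otherwise. This settles the case $h+1=H$, where $Y=F$ and $b=0$. If $h+1<H$, the only other choices of $Y$ are $U_{\emptyset,\sigma}(za)=w_{r+1}+\sigma F(za)$. In every case the new offset lies in $\omega\mathbb Z$ and has absolute value at most $(W_k-W_{r+2})+w_{r+1}=W_k-W_{r+1}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:hit}]
We modify the experiment in five steps and track the change in the probability of a hit. Each modified experiment keeps the history of every visit internally.

\emph{Step 1: make all labels independent and uniform on $[N]$.} At most $Q=n+K^L$ labels are drawn at each level. Consider one draw, and condition on the secret, the positions and all earlier events. The cells have equal sizes, so the partition is uniform among those consistent with the earlier labels. The new label repeats an earlier label of its level with probability at most $QK^H/N$. Otherwise it is uniform on the unseen labels, by symmetry. A uniform label has the same two properties, so the two laws are within total variation $QK^H/N$. Summing over draws, this step costs at most $(H+1)Q^2K^H/N=1/20$.

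\emph{Step 2: in the learner's active episodes, always show $x_\circ=0$ and $x_{v,\sigma,i}=w_r\ind\{u=v\}$.} Until the learner first completes a block correctly, its histories have $F=0$ and emit no noise. The true vectors are then exactly these. The two experiments agree until a hit has occurred, so this step costs nothing. The positions now affect only the demonstrations.

\emph{Step 3: make all active demonstrations after the first $n_0$ idle.} The expected number of active demonstrations is $pn\le n_0/20$. By Markov's inequality this costs at most $1/20$.

\emph{Step 4: in the demonstrations, draw the planted coordinates of blocks $r\ge1$ as decoys.} Condition on $\theta$, on which demonstrations are active, and on all the signs. For fixed $(h,v,\sigma)$, form the array with one row per active demonstration and one column per $i\in[M]$. These arrays are conditionally independent in both experiments.

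After the change, the columns of an array are i.i.d. Before the change, one uniformly chosen column is overwritten by the constant vector $U_{v,\sigma}(z^*)\mathbf 1$, where $z^*$ is the expert's history. Since $F(z^*)=W_r$, this constant is $W_r$ or $W_{r+1}$. A decoy column therefore equals that vector with some probability $\kappa\ge4^{-n_0}$. The likelihood ratio of the old law to the new one is $S/(M\kappa)$, where $S$ counts the columns equal to that vector. Under the new law $S$ is binomial, so the total variation distance is
\[
\frac12\,\E\Big|\frac S{M\kappa}-1\Big|\le\frac1{2\sqrt{M\kappa}}\le\frac1{40kK^L}.
\]
There are at most $2k\sum_{t<L}K^t\le2kK^L$ arrays, so this step costs at most $1/20$.

\emph{Step 5: in the demonstrations, make all signs of block $1$ unbiased.} In block $1$ we have $U_{v,-}(z^*)=\omega\ind\{u=v\}$. So each active demonstration has $L$ biased signs in this block, each of mean $4\omega$. Each has KL divergence at most $16\omega^2$ from an unbiased sign. By Pinsker's inequality, applied given $\theta$, this costs at most $\sqrt{8n_0L\omega^2}\le1/20$.

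Now consider the demonstrations in the final experiment. In block $0$ all coordinates vanish. In block $1$ all signs are unbiased. In each block $r\ge2$, the identity $w_r-W_r=W_r$ gives $U_{v,-}(z^*)=W_r$ for every $v$, so all signs have mean $4W_r$. Finally, $x_\circ=W_r$ at every level. The learner's whole view, and hence its actions, are thus independent of $\theta$. A hit has probability at most $k(m+1)K^{-L}\le1/10$. Adding the four costs of $1/20$ gives $3/10$.
\end{proof}

\subsection{The term $1/\sqrt n$}

This is the usual two-point bound. Let every level before $H$ have one state, and let $\cS_H=\{\pm1\}$. Put $\zeta=1/(4\sqrt n)$. The final state has mean $\zeta$ if the last action is $1$, and mean $-\zeta$ otherwise. Take $\cG_H=\{s\mapsto\pm s\}$, and let the earlier classes consist of the constants $\pm\zeta$. The expert's last action is uniform on $\{1,2\}$. Both assumptions hold with the fixed-action heads.

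Every policy has $\err\ge\zeta$ against at least one of the two experts. By Pinsker's inequality, the two laws of the demonstrations are within total variation $\sqrt{3n\zeta^2/2}<1/3$. So every learner has $\err\ge\zeta$ with probability at least $1/3$, even with known dynamics.

\section{Proofs for the Upper Bound}\label{app:upper}

We identify functions that agree on all reachable states. Iterating Assumption~\ref{ass:comp} gives $\Gamma^*\cG_r\subseteq\cG_{r-1}$. Let $\|\cdot\|$ be the $L_2$ norm under the expert's distribution at the relevant level. We may assume $n\ge2k$, since otherwise the claimed bound exceeds $2$.

We use Bernstein's inequality in the following form. For $j$ i.i.d.\ variables bounded by $A$ in absolute value and with second moment at most $V$, the empirical mean is within $C(\sqrt{Vx/j}+Ax/j)$ of the mean with probability at least $1-2e^{-x}$.

\begin{lemma}\label{lem:local}
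With probability at least $1-\delta/4$ over batch $0$, the following hold for all $1\le r\le k$:
\[
\text{(i) }\Gamma^*\cH_r\subseteq\cH_{r-1};\qquad
\text{(ii) }\tilde g-\Gamma^*g\in\cH_{r-1}\text{ for }g\in\cG_r;\qquad
\text{(iii) }\|\psi\|\le5k\lambda\text{ for }\psi\in\cH_r .
\]
\end{lemma}

\begin{proof}
We first show that, with the stated probability,
\begin{equation}\label{eq:norms}
\big|\,\|\psi\|_0-\|\psi\|\,\big|\le\lambda\qquad\text{and}\qquad\|\tilde g-\Gamma^*g\|\le\lambda
\end{equation}
for all differences $\psi$ of two members of any $\cG_r$, and all $g\in\cG_r$ with $r\ge1$. This is trivial if $\lambda=2$. Otherwise $\lambda=2e$, where $e=\sqrt{C_1D/n}$.

The function $\psi^2$ is at most $4$ and has second moment at most $4\|\psi\|^2$. Bernstein's inequality and a union bound over at most $|\cG|^2$ differences give $|\|\psi\|_0^2-\|\psi\|^2|\le e\|\psi\|+e^2$. If $\|\psi\|_0+\|\psi\|\le e$, the first claim is immediate. Otherwise it follows on dividing by this sum.

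For $g\in\cG_r$ and $g'\in\cG_{r-1}$, put $d=\|g'-\Gamma^*g\|$ and consider
\[
(g'(s_{r-1})-g(s_r))^2-(\Gamma^*g(s_{r-1})-g(s_r))^2 .
\]
This variable has mean $d^2$, absolute value at most $4$, and second moment at most $16d^2$. So for all pairs $(g,g')$, its average on batch $0$ is at least $d^2-ed-e^2$. For $g'=\tilde g$ the average is at most $0$, because $\Gamma^*g\in\cG_{r-1}$. Hence $d\le2e$, which completes \eqref{eq:norms}.

For $\psi\in\cH_r$, the function $\Gamma^*\psi$ is a difference of members of $\cG_{r-1}$. By \eqref{eq:norms} and Jensen's inequality,
\[
\|\Gamma^*\psi\|_0\le\|\Gamma^*\psi\|+\lambda\le\|\psi\|+\lambda\le\|\psi\|_0+2\lambda .
\]
This gives (i). Part (ii) holds because $\|\tilde g-\Gamma^*g\|_0\le2\lambda$. Part (iii) holds because $\|\psi\|\le(2k+1)\lambda$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Condition on a batch $0$ that satisfies Lemma~\ref{lem:local}. For each block $r$, given the earlier rounds, each of the next three statements fails with probability at most $\delta/(4k)$.
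\begin{enumerate}
\item[(a)] For all candidates, $\|\hat q_\pi-q_\pi\|_{\cG_r}\le\alpha/2$, and so $\|\hat q_\pi-q_\pi\|_{\cH_r}\le\alpha$. Also $\|\hat p-\hat\nu_{r-1}\|_{\cG_{r-1}}\le\alpha$.
\item[(b)] $\|\bar\nu^+-\nu_r^*\|_{\cU_r}\le\tau$.
\item[(c)] For all $g\in\cT_r$, the number $\bar\nu^+g-\bar\nu^-\tilde g$ is within $\beta=C\sqrt{\ell/n'}$ of $\nu_r^*g-\nu^*_{r-1}\tilde g$.
\end{enumerate}
For (a), the importance weights have mean $1$ and are at most $K^L$, so their second moment is at most $K^L$. Apply Bernstein's inequality with a union bound over candidates and discriminators. For (b) and (c), note that $\cU_r$, $\cT_r$ and the functions $\tilde g$ are independent of batch $r$. A set of witnesses has at most $|\cF|^{2L}$ members, and $|\cH_r|\le|\cG|^2$. Then (b) follows from Bernstein's inequality and Lemma~\ref{lem:local}(iii), and (c) from Hoeffding's inequality. Assume all these statements hold. Write $q_*$ and $\hat q_*$ for the quantities belonging to the expert's candidate.

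\emph{Screening.} We show by induction that the expert's candidate is kept and that
\begin{equation}\label{eq:inv}
\|\hat\nu_r-\nu_r^*\|_{\cH_r}\le b_r .
\end{equation}
For $r=0$ the two distributions are equal. For $\psi\in\cH_r$ we have $(q_*-\nu_r^*)\psi=(\hat\nu_{r-1}-\nu^*_{r-1})\Gamma^*\psi$. So Lemma~\ref{lem:local}(i) gives $\|q_*-\nu_r^*\|_{\cH_r}\le b_{r-1}$. By (a) and (b), the expert's candidate is kept.

Let $\pi$ be any kept candidate. Under the full screen, (a) and (b) give $\|q_\pi-\nu_r^*\|_{\cH_r}\le b_{r-1}+2\alpha+2\tau\le b_r$. Under the pairwise screen, both $\pi$ and the expert's candidate pass the test on their witness. Hence $\|\hat q_\pi-\hat q_*\|_{\cH_r}\le2(b_{r-1}+\alpha+\tau)$, and
\[
\|q_\pi-\nu_r^*\|_{\cH_r}\le2\alpha+2(b_{r-1}+\alpha+\tau)+b_{r-1}=b_r .
\]
Since $\hat\nu_r=q_\pi$ for a kept $\pi$, this proves \eqref{eq:inv}.

\emph{Selection.} For $g\in\cG_r$ we have the identity
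\[
\hat\nu_{r-1}\tilde g+\nu_r^*g-\nu^*_{r-1}\tilde g-q_*g=(\hat\nu_{r-1}-\nu^*_{r-1})(\tilde g-\Gamma^*g).
\]
By Lemma~\ref{lem:local}(ii) and \eqref{eq:inv}, the right side has absolute value at most $b_{r-1}$. With (a) and (c), this gives $|y(g)-\hat q_*g|\le b_{r-1}+2\alpha+\beta$ for all $g\in\cT_r$. The selected candidate $\pi$ satisfies the same bound, since it is a minimizer. Evaluating both bounds at the witness for $(\hat q_\pi,\hat q_*)$ and using (a) gives
\[
\|\hat\nu_r-q_*\|_{\cG_r}\le2b_{r-1}+5\alpha+2\beta .
\]
Completeness gives $\|q_*-\nu_r^*\|_{\cG_r}\le\|\hat\nu_{r-1}-\nu_{r-1}^*\|_{\cG_{r-1}}$. Summing over the blocks,
\[
\err(\hat\bpi)\le k(2b_k+5\alpha+2\beta)\le2kb_k+Ck^{3/2}\sqrt{\ell/n}.
\]

\emph{The size of $b_k$.} Under the pairwise screen, the minimum in the theorem is $3^k\sqrt{\ell\bar D}$ and $\ell\le\bar D$. Since $\lambda\le C\sqrt{\bar D/n}$ and $n'\ge n/(4k)$, we get $\tau\le Ck^{3/2}\sqrt{\ell\bar D}/n$. Hence $b_k\le C3^kk^{3/2}\sqrt{\ell\bar D}/n$.

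Under the full screen the minimum is $\bar D$. If $D>n$, the claimed bound exceeds $2$. Otherwise $\tau\le Ck^{3/2}D/n$, and so $b_k\le Ck^{5/2}\bar D/n$.
\end{proof}

\section{Proofs for Representation Learning with Resets}

Fix a level $h$. For a task $\mu$, define the pseudometric
\[
d_\mu(\pi,\pi')=\E_{s\sim\nu_h^*}\max_{g\in\cG_{h+1}}|\Gamma^\pi g(s)-\Gamma^{\pi'}g(s)|\le2 .
\]
For tuples of rules on $T$ tasks, let $\bar d$ be the average of these distances. Let $\pi^*$ denote the tuple of expert rules.

\begin{lemma}\label{lem:tour}
For any fixed $T$ tasks and any fixed $\cP$, the estimator \eqref{eq:est} satisfies
\[
\E\,\bar d(\hat\rho,\pi^*)\le3\min_{\rho\in\cP}\bar d(\rho,\pi^*)+4\sqrt{\frac2n}+4\sqrt{\frac{8\log(2|\cP|^3)}{nT}} .
\]
\end{lemma}

\begin{proof}
At any state $s$, Hoeffding's maximal inequality gives
\[
\E\max_{a,g}|\hat\Gamma^ag(s)-\Gamma^ag(s)|\le\sqrt{2\log(2K|\cG|)/B}\le\alpha,\qquad\text{where }\alpha=\sqrt{2/n}.
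\]
For fixed tuples, let $z(\rho;\pi,\pi')=\E\bar Z(\rho;\pi,\pi')$. Given $s$, the demonstrated state $s'$ is independent of the simulator calls. So $\psi(s')$ has mean $\Gamma^{\pi^*}\psi(s)$ given $s$ and those calls. It follows that
\[
|z(\rho;\pi,\pi')|\le\bar d(\rho,\pi^*)+\alpha .
\]
By the choice of $\psi$, we have $Z(\pi;\pi,\pi')-Z(\pi';\pi,\pi')=\max_g|\hat\Gamma^\pi g(s)-\hat\Gamma^{\pi'}g(s)|$. Therefore
\[
z(\pi;\pi,\pi')-z(\pi';\pi,\pi')\ge\bar d(\pi,\pi')-2\alpha .
\]
Let $\beta$ be the maximum of $|\bar Z-z|$ over all triples from $\cP$. Each $\bar Z$ is an average of $nT$ independent variables in $[-2,2]$, so $\E\beta\le\sqrt{8\log(2|\cP|^3)/(nT)}$. For any $\rho\in\cP$, the two displays and the minimality of $\hat\rho$ give
\begin{align*}
\bar d(\hat\rho,\rho)&\le2\alpha+2\beta+\bar Z(\hat\rho;\hat\rho,\rho)-\bar Z(\rho;\hat\rho,\rho)\\
&\le2\alpha+2\beta+2\max_{\pi,\pi'}|\bar Z(\rho;\pi,\pi')|\ \le\ 2\bar d(\rho,\pi^*)+4\alpha+4\beta .
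\end{align*}
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:reset}]
Write $\Lambda=\gamma+\sqrt{\log(2|\cF|)/n}+\log|\Phi|/T$. Let $e_\mu(\phi)=\min_{\pi\in\Pi^\phi}d_\mu(\pi,\pi_h^*)$. Let $e(\phi)$ be its mean under $\eta$ and $\bar e(\phi)$ its average over the source tasks.

On the source tasks, $|\cP|\le|\Phi||\cF|^T$ and some $\rho\in\cP$ has $\bar d(\rho,\pi^*)\le\gamma$. Also $\sqrt{\log|\Phi|/(nT)}\le1/n+\log|\Phi|/T$. Since $\bar e(\hat\phi_h)\le\bar d(\hat\rho,\pi^*)$, Lemma~\ref{lem:tour} gives $\E\,\bar e(\hat\phi_h)\le C\Lambda$.

Any $X\in[0,1]$ satisfies $\E\exp(-X)\le1-\E X/2\le\exp(-\E X/2)$. Taking $X=e_\mu(\phi)/2$ and using independence of the tasks gives $\E\exp\big(\tfrac T4(e(\phi)-2\bar e(\phi))\big)\le1$ for each $\phi$. Summing over $\phi$ and applying Jensen's inequality,
\[
\E\max_{\phi\in\Phi}\big(e(\phi)-2\bar e(\phi)\big)\le\frac{4\log|\Phi|}T .
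\]
Hence $\E\,e(\hat\phi_h)\le C\Lambda$. Now apply Lemma~\ref{lem:tour} to the new task $\mu$, conditionally on $\mu$ and $\hat\phi_h$. This gives $\E\,d_\mu(\hat\pi_h,\pi_h^*)\le C\Lambda$.

It remains to propagate the errors, for which we follow \citet{arora2020}. Let $\Delta_h=\|\nu_h^{\hat\bpi}-\nu_h^*\|_{\cG_h}$, so $\Delta_0=0$. For $g\in\cG_{h+1}$,
\[
(\nu_{h+1}^{\hat\bpi}-\nu^*_{h+1})g=(\nu_h^{\hat\bpi}-\nu_h^*)\Gamma^{\hat\pi_h}g+\nu_h^*(\Gamma^{\hat\pi_h}g-\Gamma^{\pi_h^*}g).
\]
Replacing $\Gamma^{\hat\pi_h}g$ by its best approximation in $\cG_h$ bounds the first term in absolute value by $\Delta_h+2\epsilon_{be}^{\hat\bpi}$. The second is at most $d_\mu(\hat\pi_h,\pi_h^*)$ in absolute value. Summing over $h$ and taking expectations bounds $\E\Delta_H=\E\,\err(\hat\bpi)$ as claimed.
\end{proof}

\end{document}
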